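\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Coulomb Autoencoders: A Two-Particle Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coulomb autoencoders match encoded data to samples from a prior by minimizing
a maximum mean discrepancy (MMD) with a Coulomb kernel. The main theorem of
Sansone, Tiomoko Ali and Sun states that the local extrema of this loss are
global, that its saddle points form a null set, and that its global minima are
the permutations of the prior samples. We give a short proof that uses neither
the maximum principle nor analytic functions. A second particle enters the
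force on the first through a single term. As a result, (i) the Hessian, whose
trace is zero, never vanishes, and (ii) at a critical point one particle is
determined by the others. The claim about permutations is false unless ties
between infinite values of the loss are broken. We break them by capping the
kernel, and the claim then follows by counting.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative autoencoder is trained to reconstruct its input while making the
distribution of its latent codes agree with a prior. When the disagreement is
measured by MMD~\cite{wae}, the loss is a non-convex function of the codes,
and the kernel decides whether it has spurious local minima. Sansone, Tiomoko
Ali and Sun~\cite[Theorem~1]{source} showed that the Coulomb kernel creates
none, and that the saddle points have measure zero.

Their proof relies on two general theorems: the strong maximum principle for
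harmonic functions, and the fact that a nonconstant analytic function on a
connected open set has null level sets. A more elementary argument goes back to
Earnshaw~\cite{earnshaw}. The Hessian of a Coulomb energy has trace zero, so it
is indefinite \emph{unless it vanishes}. For one particle in a fixed field the
Hessian can indeed vanish, and the argument is then inconclusive.

In this work we observe that the exception disappears as soon as two particles
are free to move. Differentiating once with respect to each of them removes
every term of the loss except their mutual interaction, and the mixed
derivative of that term is never zero. The same term lets us solve the
equilibrium equation for one particle, so the critical points lie on a graph.
One formula for the gradient therefore replaces both general theorems. It also
shows that every critical point is a strict saddle. Finally, we make precise
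and prove the description of the global minima, which is stated
in~\cite{source} but not addressed in the proof given there.

Section~\ref{sec:theory} contains the statement and its complete proof, and
Section~\ref{sec:related} compares the proof with earlier ones. The
generalization bound of~\cite{source} is a separate result, which we do not
discuss.

\section{Formulation and Theoretical Analysis}
\label{sec:theory}

Let $\bz_1,\dots,\bz_N\in\R^h$ be the samples from the prior, which we call
\emph{targets}. Let $\bx_1,\dots,\bx_N\in\R^h$ be the latent codes, which we
call \emph{particles}. The targets are fixed, and the variable is the
configuration $X=(\bx_1,\dots,\bx_N)$. For $\lambda>0$, the Coulomb kernel is
\begin{equation}
k(\bz,\bz')=
\begin{cases}
-\dfrac{\lambda}{2\pi}\ln\|\bz-\bz'\| & h=2,\\[2ex]
\dfrac{\lambda}{(h-2)\,\mathcal{S}_h\,\|\bz-\bz'\|^{h-2}} & h>2,
\end{cases}
\label{eq:kernel}
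\end{equation}
where $\mathcal{S}_h$ is the area of the unit sphere in $\R^h$ and
$k(\bz,\bz)=+\infty$. The MMD term of the training objective is
\[
\hat{\mathcal{G}}(X)=
\frac{1}{N(N-1)}\sum_{i\neq j}\big[k(\bx_i,\bx_j)+k(\bz_i,\bz_j)\big]
-\frac{2}{N^2}\sum_{i,j}k(\bx_i,\bz_j).
\]
For distinct targets, it differs only by a positive factor and an additive
constant from
\begin{equation}
E(X)=\sum_{i<j}k(\bx_i,\bx_j)-a\sum_{i,j}k(\bx_i,\bz_j),
\qquad a=\frac{N-1}{N},
\label{eq:energy}
\end{equation}
so we work with $E$ throughout.

A \emph{collision} is an equality $\bx_i=\bx_j$ with $i\neq j$, or an equality
$\bx_i=\bz_j$. The loss is finite and smooth on the open set $U$ of
collision-free configurations. It equals $+\infty$ when only collisions of the
first kind occur, and $-\infty$ when only those of the second kind occur. When
both kinds occur, it is undefined.\footnote{Assigning arbitrary values to these
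configurations would not affect Theorem~\ref{th:main}. Every neighbourhood of
such a configuration contains points where $E=+\infty$ (translate all particles
slightly) and points where $E=-\infty$ (keep one particle on its target and
perturb the rest). It could thus be a local minimum only with value $-\infty$,
and a local maximum only with value $+\infty$.}

The description of the global minima needs a convention, which~\cite{source}
does not supply. If collisions are forbidden, there is no minimum, because
$E\to-\infty$ as $\bx_1\to\bz_1$. If they are allowed, the single collision
$\bx_1=\bz_1$ already gives $E=-\infty$, so infinitely many configurations tie
with the permutations. In both cases the description, read literally, is false.
To break the ties, let $E_K$ be~\eqref{eq:energy} with $k$ replaced by
$\min(k,K)$, and write
\begin{equation}
X\preceq Y\quad\text{if}\quad E_K(X)\le E_K(Y)
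\text{ for all sufficiently large }K,
\label{eq:order}
\end{equation}
where the threshold may depend on $X$ and $Y$. On $U$ this is the ordinary
comparison of losses. It also respects every strict inequality $E(X)<E(Y)$,
since $E_K\to E$ wherever $E$ is defined. The convention is used only in the
last assertion of the theorem.

\subsection{Convergence properties}

\begin{thm}[cf.\ {\cite[Theorem~1]{source}}]
\label{th:main}
Suppose that $N\ge2$ and $h\ge2$, that the targets are distinct, and that $k$
is the kernel~\eqref{eq:kernel}. Then:
\begin{enumerate}
\item Every local extremum of the loss is global. Indeed, at every point of $U$
the Hessian has both a positive and a negative eigenvalue.
\item The critical points, and in particular the saddle points, form a set of
Lebesgue measure zero.
\end{enumerate}
Moreover, when ties are broken by~\eqref{eq:order}, the global minima are
exactly the $N!$ permutations of $(\bz_1,\dots,\bz_N)$.
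\end{thm}

\begin{proof}
Rescale $k$ so that $\lambda=\mathcal{S}_h$. Then
$\nabla_{\bz}k(\bz,\bz')=-F(\bz-\bz')$, where $F(\bv)=\bv/\|\bv\|^h$, and on
$U$ we have
\begin{equation}
\nabla_{\bx_i}E=a\sum_{j}F(\bx_i-\bz_j)-\sum_{j\neq i}F(\bx_i-\bx_j).
\label{eq:grad}
\end{equation}
Note that $\bx_2$ appears in $\nabla_{\bx_1}E$ only through the term
$-F(\bx_1-\bx_2)$.

\medskip\noindent\emph{Local extrema.}
For $\bv\ne\mathbf{0}$, the Jacobian
\[
DF(\bv)=\frac{1}{\|\bv\|^{h}}\Big(I-h\,\frac{\bv\bv^{\top}}{\|\bv\|^2}\Big)
\]
has trace zero, and it is nonzero because it maps $\bv$ to $(1-h)F(\bv)$.
By~\eqref{eq:grad}, the diagonal blocks of the Hessian of $E$ are linear
combinations of such matrices, and its $(1,2)$ block is
$DF(\bx_1-\bx_2)\neq0$. The Hessian is thus a nonzero symmetric matrix with
trace zero, so it has eigenvalues of both signs. By the second derivative test,
no local extremum lies in $U$. Any local extremum therefore has value
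$\pm\infty$ and is global.

\medskip\noindent\emph{Saddle points.}
The map $F$ is injective, since it preserves directions and sends the length
$r$ to $r^{1-h}$. Hence, for fixed $\bx_1,\bx_3,\dots,\bx_N$, at most one
$\bx_2$ solves $\nabla_{\bx_1}E=\mathbf{0}$. The critical set is closed in $U$,
hence measurable, and so it is null by Fubini's theorem. The complement of $U$
is also null, being a finite union of proper affine subspaces.

\medskip\noindent\emph{Global minima.}
For any fixed $X$ and all large $K$ we have $E_K(X)=K\,m(X)+R(X)$, where $R(X)$
is the sum of the finite terms in~\eqref{eq:energy} and
\begin{equation}
m(X)=\#\{i<j:\bx_i=\bx_j\}-a\,\#\{(i,j):\bx_i=\bz_j\}.
\label{eq:count}
\end{equation}
Each particle lies on at most one target, so $m(X)\ge-aN$. Equality holds
exactly when the particles are distinct and each lies on a target, that is,
when $X$ is a permutation of the targets. A permutation therefore strictly
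precedes every non-permutation in~\eqref{eq:order}, and all permutations have
the same $E_K$ by symmetry.
\end{proof}

The hypothesis $N>h$ of~\cite{source} has been relaxed to $N\ge2$, which is
needed anyway for $\hat{\mathcal{G}}$ to be defined. Properties 1 and 2 concern
the unmodified loss. One may also ask whether breaking ties creates new local
extrema among the collisions. It does not, so all three assertions hold under
the single convention~\eqref{eq:order}. This additional fact, which is not used
above, is checked in Appendix~\ref{app:ties} by the classical method.

Two planar examples show the role of the second particle. Identify $\R^2$ with
$\mathbb{C}$ and take $\lambda=2\pi$. In the first, one particle $x$ is
attracted by unit charges at the cube roots of unity. Its energy is
$\ln|x^3-1|=-\operatorname{Re}x^3+O(|x|^6)$, whose gradient and Hessian both
vanish at the origin. A second derivative test that moves a single particle can
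therefore fail. In the second, two particles are attracted by the targets
$\pm1$. By~\eqref{eq:grad}, the configuration $(\mathrm{i},-\mathrm{i})$ is
critical, and for $r>0$ and $0<\theta<\pi$,
\[
E(r\mathrm{i},-r\mathrm{i})=\ln\frac{1+r^2}{2r},
\qquad
E(e^{\mathrm{i}\theta},-e^{\mathrm{i}\theta})=\ln\sin\theta.
\]
Stretching the pair raises the loss to second order, and rotating it lowers the
loss to second order, in agreement with the theorem.

As in~\cite{source}, the variables are the latent codes. The theorem describes
the loss as a function of these codes and makes no claim about the weights of
the encoder.

\section{Related Work}
\label{sec:related}

The closest earlier arguments come from generative modelling and from
electrostatics.

Coulomb kernels were proposed for unsupervised learning by Hochreiter and
Obermayer~\cite{ho}, and were used for adversarial networks by Unterthiner et
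al.~\cite{cgan}. The statement proved here is due to Sansone et
al.~\cite{source}. They exclude local extrema by the maximum principle. For
saddle points, they sum the $N$ equilibrium equations so that the mutual forces
cancel, and then combine Fubini's theorem with the theorem on zero sets of
analytic functions (see~\cite{mityagin}). We keep their gradient formula and
their use of Fubini's theorem. The difference is that we exploit a mutual force
instead of cancelling it, so each slice of the critical set has at most one
point. Their proof can be compressed by applying the maximum principle and the
zero-set theorem directly on $U$. That version still needs both theorems,
together with the analyticity of $E$ and the connectedness of $U$. The proof of
Theorem~\ref{th:main} uses none of these four facts.

The vanishing of the trace is the classical idea behind Earnshaw's
theorem~\cite{earnshaw}. Panigrahy, Sachdeva and Zhang~\cite{psz} apply it in
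learning theory, to moving electrons that should match fixed protons up to a
permutation. Their Theorem~3.4 excludes \emph{strict} local minima at points of
differentiability. They note that the Hessian of a harmonic potential can
vanish, and they pass to other potentials to avoid this case. Our contribution
is the observation that, for two or more moving Coulomb particles, one
interaction term rules out this case and also makes the critical set null. We
are not aware of an earlier proof along these lines, although so elementary an
observation may have been made before.

Other works treat related landscapes. Boufad\`ene and Vialard~\cite{bv} prove
that the Coulomb MMD has no spurious local minima over probability measures in
the Wasserstein geometry. They perturb a measure by heat diffusion, which leaves
the class of $N$-point configurations. Chizat et al.~\cite[Remark~1.5]{cccf}
mention the absence of discrete local minimizers for the Coulomb interaction,
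appealing to Earnshaw's theorem. Logarajah, Knoblauch and Sharrock~\cite{lks}
obtain finite-particle guarantees for the one-dimensional Gaussian kernel when
the weights of the particles are optimized too.

\section{Conclusions}
\label{sec:conclusions}

The main theorem on Coulomb autoencoders follows from elementary calculus. The
force between two particles (i) has a nonzero Jacobian with trace zero, which
excludes finite local extrema, and (ii) is injective, which makes the critical
set null. Once ties between infinite values are broken, counting collisions
identifies the global minima.

\appendix

\section{Local extrema after breaking ties}
\label{app:ties}

This appendix goes beyond Theorem~\ref{th:main} by comparing nearby
configurations whose loss is infinite or undefined. Here only one particle may
be off the targets, so we use the classical argument. It rests on two standard
facts. A harmonic function equals its average over each sufficiently small ball
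centred at a given point~\cite[Chapter~1]{abr}. A real-analytic function on an
interval is constant if it is constant on a nonempty open subinterval. The
device of moving coincident particles together also appears
in~\cite[proof of Theorem~3.6]{psz}.

\begin{proposition}
Under the assumptions of Theorem~\ref{th:main}, every local extremum for
$\preceq$ in $(\R^h)^N$ is a permutation of the targets, and hence a global
minimum.
\end{proposition}

\begin{proof}
The relation $\preceq$ compares the counts $m$ of~\eqref{eq:count} first, and
the finite parts $R$ second. Let $X$ be a local extremum.

Suppose that exactly $n\ge1$ particles lie at a point $\bp$ that is not a
target. Moving them together to a nearby point $\by$ preserves $m$ and changes
$R$ by $n\,(u(\by)-u(\bp))$, where
\[
u(\by)=\sum_{j:\,\bx_j\neq\bp}k(\by,\bx_j)-a\sum_jk(\by,\bz_j)
=\sum_{\bq\in Q}c_{\bq}\,k(\by,\bq).
\]
Here $Q$ is the set of locations of the targets and of the other particles.
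Each $c_{\bq}$ is a positive integer or an integer minus $a$, so it is nonzero
because $0<a<1$. The function $u$ is harmonic off $Q$ and has a local extremum
at $\bp$. By the mean value property it is constant near $\bp$. Let $\bq$ be a
point of $Q$ closest to $\bp$. On the segment $[\bp,\bq)$ the function $u$ is
real-analytic, hence constant. This contradicts $|u(\by)|\to\infty$ as
$\by\to\bq$. Thus every particle lies on a target.

Suppose next that some target carries exactly $n\ge2$ particles. Moving one of
them slightly changes $m$ by $a-(n-1)<0$. Moving all $n$ together slightly
changes $m$ by $na>0$. Then $X$ is neither a local minimum nor a local maximum,
a contradiction. The $N$ particles therefore occupy $N$ different targets.
\end{proof}

\end{document}
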